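# Universally Truthful Resource Scheduling with a Poly-Log-Log Welfare Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the sale of time-slots $S$ at outlets $M$ to agents who each want one contiguous run of slots at one outlet and have a private value for every such run. The known constant-factor mechanisms are truthful only in expectation. If truth-telling must be dominant for every outcome of the mechanism's coins, the best polynomial-time ratio we know of is $O(\log|S|)$. Sequential posted prices cannot beat order $\log|S|/\log\log|S|$, even with a known prior.

For arbitrary, explicitly given monotone valuations, we design a randomized polynomial-time mechanism that is *universally truthful* and *ex-post individually rational*. It uses no prior, and its expected welfare is within a factor $O((\log\log m)^5)$ of the optimum, where $m=|S||M|$. This is an exponential improvement whenever the number of outlets is polynomial in $|S|$.

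**KEYWORDS:** Resource Scheduling, Interval Preferences, Universal Truthfulness, Social Welfare Maximization

## 1 INTRODUCTION

An operator of electric vehicle chargers has to decide who charges where and when. Each driver needs an uninterrupted session and privately knows what each possible session is worth. Anandanarayanan, Nath and Misra [1] formalized this problem and showed that maximizing welfare is NP-hard. They gave randomized mechanisms with ratio 2 for one outlet and $O(\sqrt{|S|})$ for several.

In those mechanisms, truth-telling maximizes a driver's utility *on average over the lottery*. This does not cover a driver who is risk-averse or who knows the random seed. In this paper, we ask how much welfare survives when truth-telling has to be a dominant strategy whatever the coins show.

### 1.1 Related Work

Three lines of work bear on this question.

The first is interval scheduling. Without incentives, our problem is weighted job interval selection. It is APX-hard [12] and has 2-approximations [3, 4]. The method of Lavi and Swamy [11], used in [1], turns LP-based approximations into mechanisms that are truthful in expectation.

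The second, and closest, is pricing for interval preferences. Cutting the horizon into equal pieces, with a random power-of-two length and a random offset, loses a factor $O(\log|S|)$ [5, 8]. Selling the pieces by VCG gives a universally truthful mechanism with that ratio. When the value distributions are known, Chawla, Miller and Teng [5] obtain $O(\log|S|/\log\log|S|)$ with posted bundle prices. No online allocation rule does asymptotically better [5, 8].

The third is universal truthfulness in combinatorial auctions. For submodular and XOS bidders, Dobzinski [6] broke the logarithmic barrier and Assadi and Singla [2] reached $O((\log\log m)^3)$. They built on the sampling framework of Dobzinski, Nisan and Schapira [7]. These mechanisms allocate by sequential posted prices. Slots within a session are complements, and for them such allocation rules face the lower bound above.

### 1.2 Our Contributions

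- We give a polynomial-time, universally truthful $O((\log\log m)^5)$-approximation for monotone valuations, with any number of agents and outlets (Theorem 1).
- Its core is a mechanism for selling nested intervals (Theorem 2). Each agent chooses from a descending-price sale simulated *without her*. Choices made in different simulations never collide.

**Table 1: Polynomial-time mechanisms for monotone valuations.**

| Mechanism | Truthfulness | Needs a prior | Ratio |
|---|---|---|---|
| [1], one outlet | in expectation | no | $2$ |
| Random grid with VCG | universal | no | $O(\log\lvert S\rvert)$ |
| Bundle prices [5] | universal | yes | $O(\log\lvert S\rvert/\log\log\lvert S\rvert)$ |
| **Theorem 1** | universal | no | $O((\log\log m)^5)$ |

The result is asymptotic, and our constants are far from practical.

We borrow several tools: sampling of agents [7], randomly spaced price scales [2], shifted grids [5], the local-ratio scan [3, 4], deferred sampling coins [10], and exponential perturbations [9]. The new parts are the compatibility of the simulations and the markets that make it affordable.

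## 2 PRELIMINARIES

### 2.1 Model

Let $N=\{1,\dots,n\}$ be the agents. A *good* is a slot–outlet pair, so there are $m=|S||M|$ goods. We assume $m\ge4$. A *bundle* is a set of consecutive slots at one outlet.

Agent $i$ has a private monotone type $\theta_i$, given as a table with a nonnegative rational value for each bundle. A feasible allocation gives each agent at most one bundle, and the bundles are disjoint. Utility is value minus payment, and receiving nothing has value 0. We write OPT for the largest total value of a feasible allocation.

### 2.2 Design Desiderata

**Definition 1 (Universal truthfulness).** For every outcome of the coins and all reports of the others, reporting her true type maximizes each agent's utility.

**Definition 2 (Ex-post individual rationality, IR).** A truthful agent has nonnegative utility for every outcome of the coins.

**Definition 3 (Approximation).** A mechanism is a $c$-approximation if its expected welfare is at least $\mathrm{OPT}/c$ on every truthfully reported profile.

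## 3 PROBLEM SETUP

Place the outlets end to end, so that the goods form a line. For an interval $I$ of this line, let $v_i(I)$ be the largest value of a bundle inside $I$. *Giving* $I$ to agent $i$ means giving her the bundle in $I$ that she reports as best.

Let $L$ be the least power of two that is at least $100\log_2m$. Set
$$\lambda=\log_2L,\quad \eta=L^{-3},\quad q=L^{-8},\quad \alpha=L^{-10},\quad \beta=\tfrac1{32\lambda},$$
$$b=L^{30},\quad K=b^{10},\quad s=\log_2K=300\lambda .$$
Thus $\lambda=\Theta(\log\log m)$. In probability and welfare estimates we assume that $m$ exceeds an absolute constant. "W.h.p." means with probability $1-O(m^{-10})$. Note that $e^{-L}\le m^{-100}$.

We use two standard facts.

**Fact 1.** Let $X_1,X_2,\ldots\in[0,R]$ be revealed in turn, with conditional means $\mu_1,\mu_2,\dots$ With probability at least $1-2e^{-L}$,
$$\tfrac12\textstyle\sum\mu_t-RL\le\sum X_t\le2\sum\mu_t+RL .$$

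This holds because $\exp(\sum(X_t-2\mu_t)/R)$ and $\exp(\sum(\mu_t/2-X_t)/R)$ are supermartingales.

**Fact 2.** Suppose that agents, in a fixed order, each take their favorite remaining object from a fixed personal set. Inserting one more agent adds at most one object to the set taken before any later turn, and removes none.

This follows by induction on the turns.

## 4 MONOTONE VALUATIONS

**Theorem 1.** *For explicitly given monotone valuations, Algorithm 3 runs in polynomial time and always returns a feasible allocation with nonnegative payments. It is universally truthful and ex-post IR, and it is an $O((\log\log m)^5)$-approximation, where $m=|S||M|$.*

Section 4.1 shows how to sell a given system of nested, priced intervals. Section 4.2 learns a suitable system from agents who receive nothing. The lemmas are proved in Appendix A.

### 4.1 Mechanism for a given hierarchy

A *hierarchy* has levels $0,\dots,h-1$, where $h\le L$. Each level is a family of disjoint nonempty intervals, called *cells*. Every cell of level $\ell\ge1$ lies inside a cell of level $\ell-1$, its parent. Cells of different levels count as different even if they are equal as sets. A cell $G$ of level $\ell$ has base price $z(G)=z_\ell=z_0K^{-\ell}$.

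Fix a set $U$ of agents. Two quantities are used only in the analysis.

- Let $\bar v_k$ be the largest $v_k(G)$ over cells with $v_k(G)\ge z(G)/2$, or 0 if there is none. The *demand* is $D=\sum_{k\in U}\bar v_k$.
- A *target system* assigns to some agents $k$ one cell $G_k$ each, with $v_k(G_k)\ge z(G_k)$. This target has weight $z(G_k)$. Targets may overlap, but for every cell $A$, the targets at $A$ and its descendants must weigh at most $50z(A)$ in total.

**Theorem 2.** *For every fixed hierarchy, Algorithm 2 is feasible, universally truthful and ex-post IR. If there is a target system of total weight $W$, then under truthful reports*
$$W\le O(\lambda^4)\,\mathbb E[\mathrm{welfare}]+O(D/L^4).$$

The mechanism simulates a sale that moves from large cells to small ones. An agent who takes a large cell in the simulation may eventually prefer a smaller one, so she also blocks every smaller cell that she would prefer. This is too wasteful if there are many such cells. In that case we guarantee her an alternative in advance, and she lets the large cell pass. These guarantees come from side markets, and using them has no effect on the rest of the sale.

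**Discounts.** Agent $k$ draws a discount $\xi_k=(\gamma_k+u_k)/(2s)\in(0,\frac12]$. Here $\gamma_k\in\{0,\dots,s-1\}$ has probabilities proportional to $2^{-\gamma_k}$, and $u_k$ is uniform on the multiples of $K^{-h}$ in $(0,1]$. For every real interval $J$ of length $|J|\ge K^{-h}$,
$$\Pr[\xi_k\in J]\le3s|J|.\tag{1}$$
An *offer* of cell $G$ at list price $c$ gives her utility $v_k(G)-(1-\xi_k)c$. It is *acceptable* if this utility is positive. Ties between offers favor the earlier market or sale, and then the leftmost cell.

**Runs.** A *run* maintains a set of *open* cells and a set of *waiting* agents. Both sets only shrink. To *erase* a cell is to close it and all its descendants. The run has one stage per level. During stage $\ell$, cells of level $\ell$ are called *regions* and cells of level $\ell+1$ are called *blocks*.

All coins are independent and drawn in advance. They are indexed by the stage, market, agent and cell that they concern, and all runs share them.

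**Markets.** A market has a level $d$, a list price, and a set of open level-$d$ cells called *candidates*. It makes two passes over the agents in index order.

1. *Scouting pass.* Initially no candidate is *hot*. At the turn of a waiting agent $i$, let $C_i$ list, best first, the acceptable candidates that are not yet hot. With probability $q$ she is *drafted*: she stops waiting and may make cells of $C_i$ hot, as specified below. Otherwise she is a *participant*.
2. *Reservation pass.* This happens after a subset of the candidates, the *supply*, has been drawn. Participant $i$ is offered every unreserved supplied cell to which she has *access* and which was not hot at her scouting turn. She reserves the best acceptable one, if there is one.

A participant may receive a number called a *promise*. It is *kept* if that market offers her at least two cells whose utility is at least the promise. There are two kinds of market.

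**Premium markets** have list price $\sqrt K z_d$. Agent $i$ builds a *shortlist* by reading $C_i$ in order. She adds each cell unless its block, its region or the shortlist is already *full*. These are full at $b$, $b^2$ and $b^3$ shortlisted cells, respectively.

- A drafted agent makes her whole shortlist hot.
- Each agent has access to each cell with probability $\alpha$.
- Algorithm 1 declares some regions *off*. A participant is promised the utility of the first entry that fills her shortlist or an off region, if there is such an entry.

**Regular markets** have list price $z_d$ and a rate $\rho\in\{\eta,2\eta,4\eta,\dots,1\}$. For $G\in C_i$, let $y_i(G)$ count the earlier cells of $C_i$ in the same region. Call $G$ *leading* if $y_i(G)<1/(\alpha\rho)$. Let $x_i(G)$ count the leading cells before $G$ in $C_i$. Put
$$\tau_i(G)=\alpha^2\,2^{-\lfloor(\alpha\rho\,y_i(G)+\alpha^2\beta\rho\,x_i(G))/32\rfloor},$$
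and put $\tau_i(G)=0$ for $G\notin C_i$.

- A drafted agent $i$ adds $\tau_i(G)$ to a counter at each $G$. Counters start at 0, and a cell becomes hot when its counter reaches $q/40$.
- Each agent has one coin of bias $\alpha$ per region and one per cell. She has access to a cell if its coin and its region's coin both show heads.
- If $C_i$ meets at least $b$ regions, participant $i$ is promised the utility of the first cell of the $b$-th region to appear in $C_i$.

> **Algorithm 1: A run.** Initially all cells are open and all agents of the run are waiting. For $\ell=0,\dots,h-1$:
>
> **1. Premium markets.**
> - For each $d>\ell$, hold the scouting pass of a premium market on all open level-$d$ cells.
> - Declare each region off with probability $1/2$. Give each block at most one label, choosing each $d>\ell$ with probability $\eta$.
> - The supply of market $d$ consists of its candidates whose block has label $d$ and whose region is off. Hold the reservation passes.
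> - Close the off regions, but not their descendants. Erase the labeled blocks and the hot cells.
>
> **2. Regular markets.** Let $g(\ell)$ be the largest power of two dividing $\ell$, with $g(0)=h$.
> - For each level $d$ with $\ell<d<\ell+3g(\ell)$, in increasing order, and for $\rho=\eta,2\eta,\dots,1$, start a regular market. For $\rho=\eta$ its candidates are all open level-$d$ cells. For larger $\rho$ they are the open cells that became hot in the preceding market. Hold its scouting pass, *mark* each candidate with probability $\rho$, and erase the marked cells.
> - After all these passes, *select* each region with probability $\beta$.
> - The supply of each market consists of its marked cells in selected regions. Hold the reservation passes, and close all ancestors of supplied cells.
>
> **3. Sale.**
> - In index order, offer each waiting agent $i$ the open level-$\ell$ cells not yet taken, at list price $z_\ell$. Let $a$ be the utility of her best offer, if she has one.
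> - If $a>0$ and $a$ exceeds every promise that she has received, she *commits*: she takes that cell and stops waiting.
> - Her *claim* then consists of her best two offered cells (or her only one), and every block containing an open cell $G$ of level greater than $\ell$ with $v_i(G)-(1-\xi_i)z(G)>a$.
> - After the pass, erase all claims.

Runs are only simulations. The allocation is made as follows.

> **Algorithm 2: Selling a hierarchy to $U$.** For each $k\in U$:
> 1. Compute the run $R_k$ on $U\setminus\{k\}$.
> 2. If some promise in $R_k$ is not kept, or any of $k$'s draft coins shows heads, her menu is empty.
> 3. Otherwise her menu consists of all offers that would be made to her, at her position, in the markets and sales of $R_k$.
> 4. Give her the best acceptable offer on her menu, if there is one. Charge $1-\xi_k$ times its list price.

Her menu and its prices do not depend on her report. This gives universal truthfulness and ex-post IR. Feasibility needs an argument, because different agents choose from different runs.

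**Lemma 1.** *For all reports and all coins, Algorithm 2 gives out pairwise disjoint cells.*

The next two lemmas hold in a run on any set of agents, for any fixed discounts. They show that menus are rarely emptied.

**Lemma 2.** *W.h.p., all promises of premium markets are kept.*

**Lemma 3.** *W.h.p., all promises of regular markets are kept. Moreover, consider a regular market of level $d$ and rate $\rho$. Let $H$ count its hot cells, and let $\sigma$ count its participants who get an acceptable offer. Then*
$$\rho\,\mathbb E[H]\le O(\lambda)\big(\mathbb E[\sigma]+\alpha L\cdot|\{k:\bar v_k\ge z_d/2\}|\big).$$

For the welfare analysis, consider the run $R$ on all of $U$. Let $Z_k$ be the largest base price among the acceptable offers made to $k$ in $R$, or 0 if there is none. Let $Z=\sum_kZ_k$. Note that $Z_k\le2\bar v_k$.

**Lemma 4.** *$W\le O(\lambda^3)\,\mathbb E[Z]+O(D/L^4)$.*

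**Lemma 5.** *$\mathbb E[Z]\le O(\lambda)\,\mathbb E[\mathrm{welfare}]+O(D/L^5)$.*

Lemmas 1, 4 and 5 together give Theorem 2.

### 4.2 Mechanism for the general scenario

We now build a hierarchy with a heavy target system and moderate demand. A *request* is a pair $(I,w)$ of an interval and a price. Agent $i$ *supports* it if $v_i(I)\ge w$. For weights $p$ on the goods, $p(I)$ denotes their sum over $I$. Ties in the scans below follow a fixed order.

> **Algorithm 3: The mechanism.** With probability $1/3$, sell the whole line by a second-price auction. Otherwise:
>
> 1. Split $N$ into $N_1$ and $N'$ by fair coins. Let $\nu$ be the largest value reported in $N_1$, and stop if there is no positive one. Let $\mathcal W$ be the set of powers of two in $[\nu/(100m),\,4m\nu]$.
> 2. *First scan.* Start with $p=0$. Read all requests with prices in $\mathcal W$ in order of right endpoint. Accept $(I,w)$ if $p(I)<w$ and it has $8L$ supporters in $N_1$ not yet used at price $w$. In that case, declare $8L$ of them used at price $w$ and add $w$ to $p$ at the right endpoint of $I$. Let $P$ be the final total of $p$.
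> 3. With probability $1/2$, read the accepted requests backwards, retaining each one that is disjoint from those already retained. Sell the retained intervals to $N'$, at most one per agent, by VCG with Clarke payments. Then stop.
> 4. Draw a uniform residue modulo $s$. Let $z_0>z_1>\cdots$ be the members of $\mathcal W\setminus\{\min\mathcal W\}$ whose exponents have this residue, and stop if there are none. Call $(I,w)$ *light* if $16p(I)\le w$. For $i\in N'$, let $w_i$ be the largest $z_\ell$ at which she supports a light request, or 0 if there is none. *Her intervals* are those of the light requests that she supports at price $w_i>0$.
> 5. *Second scan.* Split $N'$ into $N_2$ and $U$ by fair coins. Start with $\mu=0$. Read the pairs $(i,I)$, where $i\in N_2$ and $I$ is one of her intervals, in order of right endpoint. *Record* the pair if $i$ has no record yet and $\mu(I)<w_i$. In that case, add $w_i$ to $\mu$ at the right endpoint of $I$.
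> 6. Lay the goods along the real axis. Good $t$ is a closed segment of length $16p_t$, followed by a gap of length $\mu_t$. Draw a shift uniformly among the multiples of $\min\mathcal W$ in $[0,4z_0)$. For each $\ell$, cut the axis into half-open windows of length $4z_\ell$ aligned with the shift. A level-$\ell$ cell is the set of goods whose segments lie in one such window, if this set is nonempty.
> 7. Sell this hierarchy to $U$ by Algorithm 2.

The windows are nested and there are at most $L$ levels, so Step 6 yields a hierarchy. It depends only on the reports of $N_1\cup N_2$.

Let $v_{\max}$ be the largest value of any agent. Let $n_w$ count the agents of $N$ who support some request $(I,w)$ with $p(I)\le w/2$.

**Lemma 6.** *Suppose that $0<v_{\max}\le\mathrm{OPT}/1000$. With probability at least $0.9$ over $N_1$:*

*(a) each of $N_1$ and $N'$ contributes at least $\mathrm{OPT}/4$ to a fixed optimal allocation;*

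*(b) the sale in Step 3 has welfare at least $P/4$;*

*(c) $\sum_{w\in\mathcal W}w\,n_w=O(L^2\,\mathrm{OPT})$.*

**Lemma 7.** *Under the hypothesis of Lemma 6, fix $N_1$ such that (a)–(c) hold and $P\le\mathrm{OPT}/1000$. Then $D=O(L^2\,\mathrm{OPT})$ always. Moreover, there is a target system, determined by the coins of Steps 4–6, with $\mathbb E[W]=\Omega(\mathrm{OPT}/\lambda)$.*

*Proof of Theorem 1.* Sampled agents receive nothing and pay nothing. Every other agent faces a second-price auction, VCG, or Algorithm 2, on intervals that she cannot influence. This gives feasibility, universal truthfulness, ex-post IR and nonnegative payments.

VCG needs only bipartite matchings. Algorithm 2 computes at most $n$ runs, each of polynomial length and with numbers of polynomial size. The coin biases can be rounded to polynomially many bits with negligible effect on welfare.

If $v_{\max}>\mathrm{OPT}/1000$ or $m$ is bounded, the second-price auction gives a constant ratio. Otherwise, condition on the event of Lemma 6. If $P>\mathrm{OPT}/1000$, Step 3 gives a constant ratio. If not, Lemma 7 and Theorem 2 show that Step 7 satisfies
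$$\Omega(\mathrm{OPT}/\lambda)\le O(\lambda^4)\,\mathbb E[\mathrm{welfare}]+O(\mathrm{OPT}/L^2).$$
Each of the three branches has probability $1/3$. ∎

## 5 CONCLUSION

We showed that universal truthfulness in polynomial time costs at most a factor $O((\log\log m)^5)$ in welfare when scheduling contiguous sessions. Hence the nearly logarithmic lower bound for online allocation does not extend to universally truthful mechanisms. We leave open whether a constant ratio is possible, whether the dependence on $|M|$ can be removed, and what deterministic mechanisms can achieve.

## A SUPPLEMENTARY MATERIAL

We record three properties of Algorithm 1.

**(P1)** Until an agent is drafted or commits, her presence affects nothing but reservations. Indeed, open cells, hot cells, supplies, promises and commitments never depend on reservations.

**(P2)** Cells supplied in different markets are disjoint. A cell supplied in stage $t$ is also disjoint from every cell of level at least $t$ that is open during the sale of stage $t$.

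To see this, note that each step closes all cells of level at least $t$ that meet its supplied cells. Within Step 1, different markets use different blocks. Within Step 2, levels are handled in increasing order and marked cells are erased at once.

**(P3)** For each level $d$, at most $2\lambda+1$ stages $t$ satisfy $t\le d<t+3g(t)$. Besides $t=0$, each power of two $g<h$ contributes at most two of its odd multiples. There are at most $h^2(3\lambda+2)\le L^3$ markets, so an agent has some draft coin showing heads with probability at most $L^{-5}$.

### A.1 Proof of Lemma 1

Suppose that agents $j<k$ both receive cells. Then neither is ever drafted, and all promises in $R_j$ and $R_k$ are kept. Agent $k$ takes part in $R_j$, and agent $j$ takes part in $R_k$.

Let $\ell$ be the first stage in which $k$ commits in $R_j$ or $j$ commits in $R_k$. Set $\ell=h$ if there is none. By (P1), the two runs agree up to the sale of stage $\ell$, apart from reservations.

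*A chosen sale cell beats the promises.* Consider a promise to $k$ in $R_j$, made in a stage $t\le\ell$. That market offers her two cells of at least the promised utility. By Fact 2, at least one of them is offered at her position in $R_k$, so it is on her menu. Ties favor earlier offers, which gives:

$(*)$ If $k$ receives a sale cell of a stage $t\le\ell$, its utility is positive and exceeds every promise made to her in $R_j$ up to that sale.

The same statement holds with $j$ and $k$ exchanged.

*Earlier offers.* In stages before $\ell$, the sale offers at each position are the same in both runs, and neither agent commits. By $(*)$, neither receives a sale cell of such a stage.

Suppose that one of them receives a market cell of a stage at most $\ell$. By (P2), it is disjoint from the other agent's cell unless both come from the same market. In that case, $j$ reserves her cell in $R_k$, so it is not offered to $k$.

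It remains to treat the case in which each agent receives either a sale cell of stage $\ell$ or a cell offered in a later stage. We call the latter a *later cell*. A later cell of $j$ is open at the end of stage $\ell$ in $R_j$, and likewise for $k$.

*Case 1: $j$ commits in stage $\ell$ of $R_k$.* Let $A$ be the cell that she takes. Since $j<k$, it is also her best sale offer of stage $\ell$ in $R_j$. So she receives either $A$ or a later cell of strictly greater utility. List prices are at least base prices, so her cell lies inside her claim in $R_k$.

If $k$ receives a later cell, it avoids this claim. Otherwise $k$ receives a sale cell $A'\ne A$. By Fact 2, $A'$ is one of her best two sale offers in $R_j$. By $(*)$, she commits in $R_j$, so $A'$ is erased there. Thus $A'$ avoids both $A$ and every later cell of $j$.

*Case 2: $j$ does not commit in stage $\ell$ of $R_k$.* By $(*)$, she receives a later cell. Agent $k$ commits in $R_j$, and her sale offers of stage $\ell$ are the same in both runs. As in Case 1, her cell lies inside her claim in $R_j$. The cell of $j$ avoids this claim. ∎

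### A.2 Proof of Lemma 2

Fix a premium market. Each agent who shortlists a given cell is then drafted with probability $q$. Once this happens, nobody else shortlists it. So w.h.p. every cell is shortlisted by at most $L/q$ participants. Condition on such an outcome of the scouting passes.

Call a cell on $i$'s shortlist *private* if it is supplied and $i$ is the only participant who shortlists it and has access to it. A supplied cell on her shortlist is private with probability at least $\alpha(1-\alpha)^{L/q}\ge\alpha/2$.

Consider three kinds of group within a participant's shortlist.

- A full block that has this market's label and lies in an off region contains $b$ supplied cells.
- A full off region contains $b$ shortlisted cells in distinct blocks.
- A full shortlist contains $b$ cells in distinct regions.

In each case, given the stated conditions, the $b$ cells are private independently, each with probability at least $\eta\alpha/4$. There are at most $3mL/q$ groups, and $b\eta\alpha=L^{17}$. By Fact 1, w.h.p. every group contains two private cells.

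On this event, we show by induction that participants reserve only cells that they shortlisted. If this holds before $i$'s turn, her private cells are still unreserved. A supplied cell of $C_i$ that she did not shortlist was omitted because one of the groups above was already full of better cells. That group contains a private cell, so she does not reserve the omitted cell.

Hence every participant is offered all her private cells. The group that defines her promise contains two of them, and both have at least the promised utility. A union bound over the markets finishes the proof. ∎

### A.3 Proof of Lemma 3

Fix a regular market.

*Counters.* No counter exceeds $q/40+\alpha^2$. The numbers $\tau_i(G)$ are determined before $i$'s draft coin is read. By Fact 1, w.h.p. every cell satisfies
$$\sum_i\tau_i(G)\le\frac1{20}+\frac{2\alpha^2(L+1)}q\le\frac18,\tag{2}$$
where the sum is over all agents visited. Condition on such a scouting pass. The first cell of a nonempty $C_i$ has $\tau_i=\alpha^2$, so at most $m/\alpha^2$ lists are nonempty.

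*Supply.* A participant $i$ has three kinds of *test set*:

1. the cells of a prefix of $C_i$ that lie in one region;
2. the leading cells of a prefix of $C_i$;
3. the first cells of the first $b$ regions in $C_i$, if there are that many regions.

There are at most $m^4$ test sets. The marks, the selection of regions and the access coins are independent of the lists.

By Fact 1, w.h.p. no region contains more than $3/\alpha$ marked leading cells of any one agent. Apply Fact 1 to the marks and then to the selection of regions. W.h.p., the numbers of supplied cells in test sets of the three kinds are at least
$$\rho y/2-L,\qquad\beta\rho x/4-4L/\alpha,\qquad\beta\rho b/2-L .$$
Here $y$ and $x$ are the sizes of the sets, and the first bound is for selected regions. Condition on these events too.

*Reservations.* Call a turn *good* if, before it, every test set with $r$ supplied cells has at most $r/2+L$ reserved cells. At a good turn, the numbers of unreserved supplied cells in the three kinds of set are at least
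$$\rho y/4-2L,\qquad\beta\rho x/8-3L/\alpha,\qquad\beta\rho b/4-2L.\tag{3}$$
Given $f\le3/\alpha$ cells of one region, an agent has access to at least one of them with probability
$$\alpha\big(1-(1-\alpha)^f\big)\ge\alpha^2f/4.\tag{4}$$

To reserve $G$, agent $i$ needs access to $G$ and to no earlier unreserved supplied cell of $C_i$. Use the first bound of (3) inside $G$'s region. Use the second bound and (4) outside it. At a good turn, the probability that she reserves $G$ is at most
$$\alpha^2\exp\Big(-\frac{\alpha\rho\,y_i(G)}4-\frac{\alpha^2\beta\rho\,x_i(G)}{32}+O(\alpha L)\Big)\le2\tau_i(G).$$

For a test set with $r$ supplied cells, count the reservations made in it at good turns. By (2), their conditional probabilities sum to at most $r/4$. By Fact 1, w.h.p. the count is at most $r/2+L$ for every test set. By induction, all turns are then good.

*Promises.* At a good turn, a test set of the third kind contains at least $L^{25}$ unreserved supplied cells. They lie in distinct regions, so the agent has access to each of them independently with probability $L^{-20}$. W.h.p. she has access to two, and her promise is kept. All failure probabilities above are $O(m^{-90})$, so we may take a union bound over the markets.

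*Hot cells.* Let $x_i$ be the total number of leading cells in $C_i$, and let $\psi_i=\min\{1,\alpha^2\beta\rho x_i\}$.

Over any prefix of $C_i$ with $x$ leading cells, we have $\sum_G2^{-\alpha\rho y_i(G)/32}=O(x)$. Indeed, a region with $y$ cells in the prefix contributes $O(\min\{y,1/(\alpha\rho)\})$. Grouping the cells by $r=\lfloor\alpha^2\beta\rho x_i(G)\rfloor$ gives
$$\rho\sum_G\tau_i(G)\le O(\alpha^2\rho)\sum_{r\ge0}2^{-r/32}\min\Big\{x_i,\frac{r+1}{\alpha^2\beta\rho}\Big\}=O(\psi_i/\beta).$$

Now remove the conditioning. Every hot cell has counter at least $q/40$. Every visited agent is drafted with probability $q$ after her list is fixed, and is a participant otherwise. Therefore
$$\rho\,\mathbb E[H]\le O(1/\beta)\,\mathbb E\Big[\sum_{\text{participants }i}\psi_i\Big].$$
By (3) and (4), at a good turn $i$ gets an acceptable offer with probability at least $\psi_i/64-\alpha L$. Finally, $\psi_i>0$ implies $\bar v_i\ge z_d/2$, and the failure events have probability below $\alpha L$. Summing over these agents proves the bound. ∎

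### A.4 Proof of Lemma 4

Erasing a cell $A$ closes targets of total weight at most $50z(A)$. Let $\Delta$ be the weight of the targets covered by three kinds of erasure in $R$: hot cells of premium markets, marks of rate $\rho>\eta$, and claims. We first show that
$$\mathbb E[\Delta]\le O(\lambda^3)\,\mathbb E[Z]+O(D/L^4).\tag{5}$$

*Hot cells of premium markets.* An agent $k$ is drafted at most once. If she makes level-$d$ cells hot in a premium market, then $\bar v_k\ge\sqrt Kz_d/2$, and there are at most $b^3$ such cells. The total loss is $O(b^3D/\sqrt K)=O(D/b^2)$.

*Marks.* The expected number of marks in a market of rate $2\rho$ is at most $2\rho\,\mathbb E[H]$, where $H$ refers to the preceding market. By (P3), each level has $O(\lambda^2)$ regular markets. Agent $k$ is counted in $\sigma$ only at levels with $z_d\le Z_k$, and base prices decrease geometrically. Lemma 3 therefore bounds the expected loss by $O(\lambda^3)(\mathbb E[Z]+\alpha LD)$.

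*Claims.* Fix $k$ and $\ell$. We show that a claim by $k$ in stage $\ell$ costs $O(sz_\ell)$, plus an excess whose unconditional expectation is $O(z_\ell/b)$. She commits at most once, and then $z_\ell\le Z_k\le2\bar v_k$. So all claims together will cost $O(s)\mathbb E[Z]+O(D/b)$, which completes (5).

Make the following definitions in $R_k$. For $d>\ell$, the *$d$-value* of a block or region is the largest $v_k(G)$ among the candidates $G$ inside it that never become hot in the premium market of stage $\ell$ and level $d$. Missing values are $-\infty$. Let

- $V_d$ be the $b^3$-th largest $d$-value of a region;
- $V(A)$, for a region $A$, be the maximum over $d$ of the $b^2$-th largest $d$-value of a block in $A$;
- $V^*$ be the $s$-th largest $V(A)$.

These numbers depend neither on $\xi_k$ nor on which regions are off in stage $\ell$. Let $A^*$ be the best sale cell at $k$'s position in that stage; if there is none, she cannot commit. Put $a=v_k(A^*)-(1-\xi_k)z_\ell$. The cell $A^*$ does not depend on $\xi_k$ either.

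Suppose that $k$ commits in stage $\ell$ of $R$. By (P1), these definitions describe $R$ as well. We claim that
$$a\ge V_d-\sqrt Kz_d\ \text{ for all }d>\ell,\qquad a\ge V(A)-\sqrt Kz_{\ell+1}\ \text{ for all off }A.\tag{6}$$
Since $a>0$, we may assume that the right-hand side is positive. The cells that define $V_d$ are then acceptable and meet $b^3$ regions. The first cell of each region is shortlisted unless the shortlist is full. So the shortlist fills at a cell of value at least $V_d$, and $a$ exceeds the resulting promise. The second inequality follows in the same way from $b^2$ blocks of $A$.

Call a cell *wanted* if it causes its block to be claimed by $k$. A wanted cell is open, so it did not become hot in a premium market. Its value exceeds $a$. Call level $d$ *wide* if its wanted cells meet at least $b^3$ regions.

If $d$ is wide, (6) gives $a\in[V_d-\sqrt Kz_d,\,V_d]$. By (1), this has probability at most $3sK^{1/2+\ell-d}$.

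To bound the cost in that case, let $g$ be the largest power of two that is at most $d-\ell$, and let $t=g\lfloor\ell/g\rfloor$. Then $\ell-t\le d-\ell-1$ and $d<t+3g(t)$. So stage $t$ held $3\lambda+1$ regular markets of level $d$.

The last of these markets erased all its candidates. Hence every wanted level-$d$ cell was, in one of them, a candidate that never became hot. In each market, such wanted cells meet fewer than $b$ level-$t$ cells, since otherwise $k$ would have been promised more than $a$. Their blocks thus lie inside $O(\lambda b)$ level-$t$ cells. The expected cost of level $d$ being wide is at most
$$3sK^{1/2+\ell-d}\cdot O(\lambda b)\,K^{d-\ell-1}z_\ell=O(s\lambda b/\sqrt K)\,z_\ell .$$

The wanted cells of the other levels lie in at most $hb^3$ regions. Call a region *heavy* if, for some $d$, at least $b^2$ of its blocks contain wanted level-$d$ cells. A heavy region has $V(A)>a$.

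- If fewer than $s$ regions are heavy, these levels cost at most $50(sz_\ell+hb^3\cdot hb^2z_{\ell+1})=O(sz_\ell)$.
- Otherwise $V^*>a$. By (6), either none of the $s$ regions with largest $V(A)$ is off, or $a\in[V^*-\sqrt Kz_{\ell+1},\,V^*]$. This has probability at most $2^{-s}+3s/\sqrt K$, and the cost is at most $50hb^3z_\ell$.

Her two claimed sale cells cost at most $100z_\ell$. Since $\sqrt K=b^5$, the excess terms sum to $O(z_\ell/b)$. This proves (5).

*Surviving targets.* Fix the target $G$ of agent $k$, and let $\ell$ be its level. Consider four events.

- $G$ is declared off. This has probability $1/2$.
- Some draft coin of $k$ shows heads. This has probability at most $L^{-5}$.
- $G$ or an ancestor is labeled, or is marked in a market of rate $\eta$. This has probability at most $2h^2\eta\le2/L$.
- $G$ or an ancestor is selected in a stage $t$ with $\ell<t+3g(t)$. By (P3), this has probability at most $(2\lambda+1)\beta\le1/10$.

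With probability at least $1/3$, none of these occurs. Suppose also that $G$ is not counted in $\Delta$. Then $G$ is open and untaken throughout the sale of stage $\ell$. So $k$ is offered $G$, which is acceptable, unless she committed earlier. In both cases $Z_k\ge z_\ell$.

Thus $\mathbb E[Z]\ge W/3-\mathbb E[\Delta]$, and (5) gives the lemma. ∎

### A.5 Proof of Lemma 5

Let $Z'_k\le2\bar v_k$ be the largest base price of an acceptable offer on $k$'s menu, or 0 if there is none. By Lemmas 2 and 3 and (P3), her menu is emptied with probability $O(L^{-5})$. Otherwise, by (P1), it contains every offer made to her in $R$. So $\mathbb E[Z'_k]\ge\mathbb E[Z_k]-O(\bar v_k/L^5)$.

Fix all coins except $\gamma_k$. This fixes the menu. Raising $\gamma_k$ by one halves its probability and adds at least $z(G)/(2s)$ to the utility of every offer $G$. Her utility at $\gamma_k+1$ is therefore at least $1/(2s)$ times the value of $Z'_k$ at $\gamma_k$. The top value $\gamma_k=s-1$ has probability at most $2/K$. Hence her expected utility is at least
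$$\frac{\mathbb E[Z'_k]-4\bar v_k/K}{4s}.$$
Payments are nonnegative, so welfare is at least the sum of the utilities. Summing over $k$ proves the lemma. ∎

### A.6 Proof of Lemma 6

*(a)* The contribution of $N_1$ has mean $\mathrm{OPT}/2$ and variance at most $v_{\max}\mathrm{OPT}/4$. By Chebyshev's inequality, (a) fails with probability at most $0.004$. At most $m$ agents win, so (a) gives $\mathrm{OPT}/(4m)\le\nu\le\mathrm{OPT}$. Thus $\mathcal W$ lies in the fixed range $[\mathrm{OPT}/(400m^2),\,4m\,\mathrm{OPT}]$.

At most $m^3$ requests have a power of two in this range as their price. For a set $Y$ of them, let $N(Y)$ be the set of agents who support some member of $Y$. If $X$ is the number of heads in $r$ fair tosses, then $\mathbb E[e^{-X}]\le e^{-r/4}$. By Markov's inequality and a union bound, w.h.p. every $Y$ satisfies
$$|N(Y)\cap N_1|,\ |N(Y)\cap N'|\ \ge\ |N(Y)|/4-L|Y|.\tag{7}$$

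*(b)* An accepted request that is not retained has its right endpoint inside a retained request $(I,w)$ that was accepted later. It was counted in $p(I)<w$ at that time. So the retained prices sum to at least $P/2$.

A set $Y$ of retained requests of one price has $|N(Y)|\ge8L|Y|$. By (7) and Hall's theorem, the retained requests of each price can be matched to distinct supporters in $N'$. Let each agent keep only her most expensive match. Prices are powers of two, so this loses at most half. The VCG allocation is at least as good.

*(c)* Fix $w\in\mathcal W$. Lay the goods along $[0,P]$ as segments of lengths $p_t$. For $0\le r\le4P/w$, let $I_r$ consist of the goods whose segments lie in $[rw/4,(r+3)w/4]$. Every interval with $p(I)\le w/2$ lies in some $I_r$.

Since $p(I_r)<w$ at the end, a nonempty $(I_r,w)$ passed the price test and was still rejected. So fewer than $8L$ of its supporters in $N_1$ are unused at price $w$. At most $8LP/w$ agents were used at that price. Applying (7) to the set of these requests gives $n_w=O(L(P/w+1))$.

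Finally, $n_w=0$ for $w>v_{\max}$, we have $|\mathcal W|\le L$, and $P\le4\,\mathrm{OPT}$ by (b). Summing over $w$ gives (c). ∎

### A.7 Proof of Lemma 7

*Demand.* Every cell satisfies $p(G)\le z(G)/4$. Suppose that $\bar v_k=v_k(G)\ge z(G)/2$, and round this value down to a power of two $w$. Then $w\in\mathcal W$ and $p(G)\le w/2$, so $k$ is counted in $n_w$. Lemma 6(c) gives $D=O(L^2\mathrm{OPT})$. It also gives $\sum_iw_i=O(L^2\mathrm{OPT})$.

*A good family of requests.* Take the optimal bundles of the agents in $N'$, which are worth at least $\mathrm{OPT}/4$. Turn each into a request by rounding its value down to a power of two.

Discard the bundles of value below $8\nu/(100m)$, which are worth at most $\nu\le\mathrm{OPT}/1000$ in total. Discard the requests that are not light, whose bundles are worth at most $32P$. The remaining prices lie in $\mathcal W\setminus\{\min\mathcal W\}$ and sum to at least $\mathrm{OPT}/10$.

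Each of these prices is one of the $z_\ell$ with probability $1/s$. If agent $i$'s price is some $z_\ell$ other than $w_i$, it is at most $w_i/K$. Such requests have total price $O(L^2\mathrm{OPT}/K)$. We are left with disjoint intervals of distinct agents whose prices $w_i$ have a sum $Q$ with $\mathbb E[Q]\ge\mathrm{OPT}/(20s)$.

*Records.* For the analysis, let the agents of $U$ also be scanned and recorded in Step 5, but without adding to $\mu$. The coin that places an agent in $N_2$ or $U$ is then first needed just after she is recorded.

Let $T$ be the total price of all records. Each agent of the family above is either recorded or has $\mu(I)\ge w_i$ on her interval. The total of $\mu$ is at most $T$, so $Q\le2T$.

Make a record $(i,I)$ a target if the following three conditions hold.

1. Agent $i$ belongs to $U$.
2. The next record of the same price, if there is one, belongs to $N_2$.
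3. The interval $I$ lies in a cell of base price $w_i$. This cell is her target.

Given the scan up to this record, the first two conditions hold with probability at least $1/4$. Later records add nothing to $\mu$ strictly before the right endpoint of $I$. So $I$ spans less than $16p(I)+w_i\le2w_i$ on the axis of Step 6. The independent shift therefore gives the third condition with probability at least $1/2$. The expected total weight is at least $\mathbb E[T]/8=\Omega(\mathrm{OPT}/\lambda)$.

*Weight below a cell.* The *position* of a record is the total of $\mu$ just before it. Fix a cell $A$ of base price $z$, and consider two targets at $A$ or its descendants.

The mass added from the first record until just before the second lies in two places. Part lies in gaps inside $A$'s window, and this part is at most $4z$. The rest lies at the right endpoint of the second record, and is less than $z$ by the recording rule. So the positions of all these targets lie in $[rz,(r+6)z]$ for some integer $r\ge0$.

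By the second condition, targets of price $z$ have positions at least $z$ apart. They weigh at most $7z$.

Now consider all records of price at most $z/K$ whose positions lie in $[rz,(r+6)z]$. Membership in this set is determined before the record's coin is read. The members from $N_2$ weigh at most $7z$, because each one advances the position by its price. By Fact 1 with $R=z/K$, all members together weigh at most $29z$, except with probability $2e^{-L}$.

At most $m^3$ pairs $(z,r)$ can occur. So w.h.p. the targets at or below every cell $A$ weigh at most $36z(A)$, and they form a target system. Otherwise we use the empty system. This lowers the expected weight by only $O(m^{-10}L^2\mathrm{OPT})$. ∎
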